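# Predicting the Sample Complexity of Policy Gradient with the Flooding Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

The Q-function of the random policy is a good empirical predictor of which environments reinforcement learning (RL) can solve. The theory behind this observation gives only upper bounds, and only for algorithms that commit to one timestep at a time. We show that the same Q-function *determines* the running time of a policy gradient method. The method is KL-regularized softmax REINFORCE over action histories, with a constant step size and one modification: each history starts to train only after a polynomially long warm-up. We prove that it implicitly runs Dijkstra's algorithm, with edge lengths computed from the initial policy's Q-function. In every deterministic MDP, the number of episodes it needs to reach a given return, up to the regularization bias, is within a factor $1\pm\delta$ of an explicit formula. This requires no gap or coverage assumption, and it holds whether the answer is polynomial or exponential. We call the resulting exponent the *flooding horizon*. Under a gap condition and weak regularization, learning is fast if acting greedily on the random policy's Q-function works and exponentially slow if it fails. In general, the flooding horizon and the effective horizon are incomparable. Finally, removing the warm-up can make REINFORCE exponentially slower, even when acting greedily is optimal.

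## 1 Introduction

Policy gradient methods solve some long-horizon problems quickly and stall on others that look much the same. Laidlaw, Russell and Dragan [1] found a simple way to tell the two apart: check whether it is optimal to act greedily on the Q-function of the random policy. Among their 155 benchmark MDPs, PPO solved 80 of the 104 that pass this test and 15 of the 51 that fail it. They extended the test to a complexity measure, the *effective horizon*, defined by the cost of a rollout algorithm called GORP.

It is not clear why such a measure should describe policy gradient. GORP fixes the first action, then the second, and never reconsiders. Policy gradient keeps updating all its decisions, and the values it sees soon differ from those of the random policy. Moreover, an upper bound cannot predict failure. A predictive theory should give the number of episodes that the learner actually takes in a given environment.

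We give such a theory for REINFORCE with a warm-up. Picture the tree of action sequences as a system of pipes. The pipe for a sequence $x$ has width

$$w(x)=\mu(x)\,e^{\beta V(x)}.$$

Here $\mu(x)$ is the probability of $x$ under the initial policy, $V(x)$ is the mean return of that policy's rollouts through $x$, and $1/\beta$ is the regularization strength. Each pipe holds one warm-up's worth of water. Pour in water at the root, and let it advance at the same speed along every branch. Our main result (Theorem 4.2) says that **the number of episodes needed to reach a goal is the volume of water poured when the flood reaches that goal**, up to a factor $1\pm\delta$.

The formula settles three questions about the test of [1].

- *Does the test separate success from failure?* For this learner it does, given a gap, no stretches of tied actions, and weak regularization (Theorem 5.1).
- *Is lookahead the right way to extend the test?* It is not. An MDP with effective horizon 2 can take exponentially long at every temperature. An MDP whose effective horizon is linear in the horizon can be easy (Theorem 5.2).
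- *Is the warm-up needed?* It is. Without it, REINFORCE can take exponentially long on an MDP that passes the test (Theorem 5.3).

## 2 Preliminaries

We consider a deterministic episodic MDP with $A\ge2$ actions, horizon $T$ and a fixed start state. The return $R$ of an episode lies in $[0,1]$. A policy $\pi$ has expected return $J(\pi)$, and the optimal return is $J^*$. We count samples in episodes, and $\pi^n$ is the policy after $n$ episodes.

A *node* is a sequence of at most $T$ actions. The empty sequence is the *root*, sequences of length $T$ are *leaves*, and all shorter sequences are *internal*. The children of $s$ are written $sa$, and $x\preceq y$ means that $x$ is a prefix of $y$.

Learning starts from an exploration policy $\mu$ with $\mu(a\mid s)\ge p>0$. It may be the uniformly random policy, with $p=1/A$, or a pre-trained one. Let $\mu(x)$ be the probability that it visits $x$, and let

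$$V(x)=\mathbb E_\mu[R\mid\text{the episode visits }x].$$

Thus $V(sa)$ is the reward collected on the way to $s$ plus $Q^\mu(s,a)$. For $\beta>0$, the learner maximizes $\beta J(\pi)-\mathrm{KL}(\pi\,\|\,\mu)$, where the divergence is between distributions over episodes. For uniform $\mu$, this is the usual entropy bonus.

GORP [1] has parameters $k$ and $m'$. At each timestep it evaluates every sequence of $k$ actions with $m'$ rollouts of $\mu$, and commits to the first action of the best sequence. We let it break ties uniformly at random. The *effective horizon* is the least value of $k+\log_A m'$ for which GORP finds an optimal policy with probability at least $1/2$.

**Why index the policy by histories?** Our learner keeps separate logits at every node. Like GORP, it does not generalize between action sequences, so the comparison isolates the effect of the learning rule. When states are themselves histories, as in text generation, this is the ordinary tabular parameterization.

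## 3 Related Work

The effective horizon was introduced in [1] and extended to stochastic environments in [2]. The algorithms in both papers learn one timestep and then freeze it. This includes PG-GORP, the policy gradient variant in [1].

Standard guarantees for softmax policy gradient assume a start distribution that covers the state space, or they pay a distribution mismatch coefficient [3, 4, 5]. Li et al. [6] construct MDPs on which it takes exponential time. Sharper results are available for bandits [7], for a family of exactly solvable models [8], and for linear autoregressive policies under a margin condition [9]. The last of these relates learning to the base model's likelihood of a correct answer and proves minimax lower bounds. We know of no earlier upper and lower bounds for a policy gradient method that match on every deterministic MDP.

Our formula is closest to results on tree search. Levin tree search [10] orders nodes by a cost built from their probability under a policy. The slenderness cost $\sum_{u\preceq x}1/\mu(u)$ of Orseau, Hutter and Lelis [11] is, up to scale, our distance for $\beta=0$ and equal warm-ups. The form of the widths comes from KL-regularized control [12], and it also underlies maximum entropy tree search [13]. Grill et al. [14] interpret Monte Carlo tree search as regularized policy optimization; we derive a search from the optimizer. Waiting for a visit count before expanding a node is a standard device in tree search [15].

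The proofs adapt three familiar ideas: time changes for urn processes [16], sorted partial sums for consensus dynamics [17], and random perturbations that isolate a minimum [18].

## 4 The Flooding Horizon

Algorithm 1 is REINFORCE [19] with a warm-up. A node follows $\mu$ while it is *closed*, and it is trained on every visit once it is *open*.

> **Algorithm 1** (REINFORCE with warm-up)
>
> Set $\theta_s=\log\mu(\cdot\mid s)$ at every internal node. All nodes start closed, with counters $n_x=0$. Repeat:
>
> 1. Sample an episode from $\pi(\cdot\mid s)=\mathrm{softmax}(\theta_s)$. Let $a_u$ be its action at node $u$.
> 2. For each open node $s$ on the episode, set $\theta_s\leftarrow\theta_s+\eta\,G_s\,(e_{a_s}-\pi(\cdot\mid s))$, where
> $$G_s=\beta R-\sum_{u\succeq s\text{ on the episode}}\log\frac{\pi(a_u\mid u)}{\mu(a_u\mid u)}.$$
> 3. Let $x$ be the first closed node on the episode. Add one to $n_x$, and open $x$ if $n_x\ge m_x$.

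Leaves have $m_x=\infty$. For internal nodes we use

$$m_x=m\exp\Big(\sum_{u\preceq x}\zeta_u\Big)\in[m,em],$$

where the $\zeta_u$ are independent and uniform on $[0,1/T]$. This randomness only breaks ties. Lemma B.1 gives two-sided bounds for any fixed thresholds $m_x\ge m$.

**Definition 4.1 (Flooding horizon).** Give each node $x$ the width $w(x)=\mu(x)e^{\beta V(x)}$ and the length $\ell(x)=m_x/w(x)$. Let $d(x)=\sum_{u\preceq x}\ell(u)$ and $d^-(x)=\sum_{u\prec x}\ell(u)$. The volume within distance $r$ is

$$\mathrm{Vol}(r)=\sum_x\min\big\{m_x,\;w(x)\,(r-d^-(x))_+\big\}.$$

For a nonempty set $\mathcal T$ of internal nodes, called *targets*, let

$$N(\mathcal T)=\mathrm{Vol}\Big(\min_{y\in\mathcal T}d(y)\Big).$$

For $v\in(J(\mu),J^*]$, let $\mathcal T_v$ be the set of nodes having a child with $V\ge v$, and write $N(v)=N(\mathcal T_v)$. The *flooding horizon* for return $v$ is $\log_A(N(v)/m)$.

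The flooding horizon depends on the environment only through $V$. It also depends on $\mu$, $\beta$ and the tie-breaking variables, but not on $m$ or $\eta$.

**Theorem 4.2.** *For every $A$ there are constants $C$ and $B_0$ with the following property. Take any deterministic MDP, any target set $\mathcal T$ and any $\delta\in(0,1)$. Suppose that*

$$B\ge B_0+\beta+T/p+1/\delta,\qquad \eta\le B^{-C},\qquad B^C/\eta\le m\le e^B. \tag{1}$$

*Then, with probability at least $1-\delta$, the first episode in which Algorithm 1 opens a target lies between $(1-\delta)N(\mathcal T)$ and $(1+\delta)N(\mathcal T)$. If $\mathcal T=\mathcal T_v$, then on the same event*

$$J(\pi^n)<v\quad\text{for all }n<(1-\delta)N(v),$$

$$J(\pi^n)\ge v-\frac{1+T\log(1/p)}{\beta}\quad\text{for all }(1+\delta)N(v)\le n\le e^{4B}.$$

All proofs are in the appendices. We always have $N(\mathcal T)\le e^{3B}$, so the last range is nonempty. The term subtracted from $v$ has the size of the usual worst-case bias of regularization. The choice $\eta=B^{-C}$, $m=B^{2C}$ is allowed, so for fixed $A$ the hyperparameters are polynomial even when training takes exponentially long.

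To see where the formula comes from, suppose that the open nodes were always at their regularized optimum. An episode would then leave the open part of the tree at $x$ with probability proportional to $w(x)$. On a suitable clock, the counter $n_x$ would grow at rate $w(x)$, so $x$ would open $\ell(x)$ time units after its parent. Nodes would open in order of $d$, as in Dijkstra's algorithm, and the counters would add up to $\mathrm{Vol}$.

REINFORCE can stay far from that optimum for exponentially many episodes, and its noise never decays. The proof therefore counts errors in visits to each action. We show that all but polynomially many uses of an action occur while its probability matches its current regularized value, however rare the action is. We also show that noise at one level has only a higher-order effect on the level above, so errors do not multiply along the horizon.

### 4.1 Examples of the flooding horizon

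Learning is slow whenever the path to the goal passes a narrow pipe while a wide one is available.

**Lemma 4.3.** *Let $x\preceq y$ be internal nodes, and let $u$ be the root or a child of a strict ancestor of $x$. Then $\mathrm{Vol}(d(y))\ge m\,w(u)/w(x)$.*

Take $\mu$ uniform. With *sparse rewards*, one leaf has return 1 and all others have return 0. Let $\beta\ge1$. Apply the lemma with $u$ the root and $x$ the node $\lfloor\log_A\beta\rfloor+1$ steps above that leaf. This gives $N(1)\ge mA^{T-1}/(e\beta)$, which is trivial if there is no such node. So the flooding horizon is nearly $T$ for polynomial $\beta$.

With *dense rewards*, the return is the fraction of actions that agree with a fixed sequence. Theorem 5.1 below shows that the flooding horizon is then $O(\log T)$ for a polynomial $\beta$. *Delaying* these rewards to the end of the episode changes nothing, since it does not change $V$.

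## 5 Comparison to the Effective Horizon

Call a node *greedy* if it is reached by always moving to a child with the largest $V$. Equivalently, it is reached by acting greedily on $Q^\mu$.

**Theorem 5.1.** *Fix $v\in(J(\mu),J^*]$. Suppose that at every greedy node with $V<v$, each non-maximal child has value at least $\Delta$ below the maximum.*

*(a) Suppose that every greedy leaf has return at least $v$, and that no greedy node with $V<v$ has all its children tied. If $\beta\ge\log(6AT^2/(p\delta))/(p\Delta)$, then $N(v)\le3ATm$ with probability at least $1-\delta$.*

*(b) If no greedy leaf has return at least $v$, then $N(v)\ge mp\,e^{\beta\Delta}$.*

Choose a polynomial $\beta$ that satisfies (a) and exceeds $T/\Delta$. By Theorem 4.2, learning takes polynomially many episodes in case (a) and exponentially many in case (b). This is a provable counterpart of both directions of the pattern observed in [1].

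The agreement ends with one-step greed. GORP can look past a dip in $V$ cheaply, whereas the flood pays exponentially in the depth of the dip. On the other hand, the flood can follow several similar branches at once, whereas GORP must choose. In the next two theorems, $A=2$, $\mu$ is uniform and $J^*=1$.

**Theorem 5.2.** *For every sufficiently large even $T$:*

*(a) There is an MDP with effective horizon at most 2 in which $N(0.9)\ge m2^{T/22}$ for every $\beta$.*

*(b) There is an MDP with effective horizon at least $T/2-7$ in which $N(1)=O(T^2m)$ for $\beta=100T\log2$. Algorithm 1 therefore attains return $0.98$ in polynomially many episodes.*

The warm-up lets a node respond to the initial values of its children before those values change. Without it, a branch that improves quickly can permanently overtake a better one.

**Theorem 5.3.** *For every sufficiently large even $T$, there is an MDP that satisfies the hypotheses of Theorem 5.1(a) on the MDP with $v=1$ and $\Delta=T^{-3}$, has effective horizon $O(\log T)$, and has the following property. Run REINFORCE with all internal nodes open from the start, with any $\beta$, and with $B$ and $\eta$ as in (1). With probability at least $1-\delta-o(1)$, we have $J(\pi^n)\le0.7$ for all $n\le2^{T/4}$.*

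## 6 Discussion

For REINFORCE with a warm-up, the initial policy's Q-function contains everything about the environment that is needed to predict training time. The learner uses it for a shortest-path search, which differs from the bounded lookahead behind the effective horizon.

**Limitations.** Our results concern a regularized, history-indexed learner with small steps. They do not cover PPO or neural networks. Since histories share no parameters, a long run of irrelevant actions is costly for this learner, although it is harmless for GORP. The polynomials in (1) are not optimized, and their degree depends on $A$. The formula can have exponentially many terms, and we have not evaluated it on benchmarks.

**Implications and future work.** A change of reward or initial policy affects this learner through the widths $w$, so Theorem 4.2 quantifies the effects of reward shaping and pre-training. Theorem 5.3 suggests that delaying updates in newly reached states can help by an exponential factor. It would be valuable to learn whether a similar law holds when histories share parameters.

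# Appendix

## A Analysis of a single node

In this appendix the thresholds are fixed and arbitrary. The results also hold if all internal nodes are open from the start.

### A.1 Conventions and noise

Constants in $O(\cdot)$ depend only on $A$, and $B$ is large. The letter $K$ denotes a factor $B^{O(1)}$ that may change between lines. We choose $\varepsilon=B^{-c_1}$ with $c_1$ large, and then take $C$ much larger than $c_1$. The exponents in $K$ depend on neither choice. Thus $K\varepsilon^{1/3}$ and $K\sqrt\eta/\varepsilon^3$ can be made smaller than any fixed power of $1/B$.

Define the regularized value of a node under the current policy by

$$F_x=\log\mu(x)+\mathbb E_\pi[G_x\mid\text{the episode visits }x].$$

Initially $F_x=\log w(x)$, and this persists while $x$ is closed. Since divergence and entropy are nonnegative, $-T\log(1/p)\le F_x\le\beta$. Moreover,

$$F_s=\sum_a\pi(a\mid s)\big(F_{sa}-\log\pi(a\mid s)\big),\qquad F_{\rm root}\le\beta J(\pi).$$

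Let $Z_x$ be the largest value of $e^{F_x}$ so far. It is nondecreasing and at least $w(x)$.

Call a time *safe* if, at all nodes,

$$F_x\ge\log Z_x-\varepsilon\qquad\text{and}\qquad|\theta_{sa}-\theta_{sb}|\le3B. \tag{2}$$

We stop the process at the first unsafe time or after $e^{4B}$ episodes. Lemma A.5 will show that no unsafe time occurs. At safe times $|G_s|\le K$, so an update has size at most $K\eta$. Updates preserve $\sum_a\theta_{sa}$, so all logits are $O(B)$.

**Lemma A.1.** *Let $Y_n$ be an adapted sequence of length at most $e^{4B}$, with $|Y_n|\le1$ and conditional second moments at most $q_n$, where $q_n$ is predictable. Let $\alpha\in(0,1]$. Except with probability $2e^{4B-B^2}$, every interval $I$ satisfies*

$$\Big|\sum_{I}\big(Y_n-\mathbb E[Y_n\mid\text{past}]\big)\Big|\le\alpha\sum_Iq_n+B^2/\alpha.$$

*Proof.* Since $e^t\le1+t+t^2$ for $|t|\le1$, the process $\exp\big(\pm\alpha\sum(Y_n-\mathbb E[Y_n\mid\text{past}])-\alpha^2\sum q_n\big)$ is a supermartingale from any starting index. Apply the maximal inequality, and take a union bound over the starting index and the sign. ∎

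We apply this to $O(1)$ sequences at each of at most $2e^B$ nodes. All these applications hold together with probability at least $1-\delta/2$, and we work on that event.

Fix an internal node $s$. A *step* is an episode that visits $s$ while it is open. The policy at and below $s$ changes only during steps. Write $\theta=\theta_s$ and $\pi_a=\pi(a\mid s)$, and put

$$f_a=\log Z_{sa},\qquad \xi_a=f_a-F_{sa},\qquad \omega=\theta-f,\qquad\tilde\omega=\omega+\xi.$$

Each $f_a$ starts at $\log w(sa)$ and is nondecreasing. At safe times $0\le\xi_a\le\varepsilon$. For a set $S$ of actions, write $\theta(S)=\sum_{a\in S}\theta_a$, and similarly for other vectors. Let $q_S=\pi(S)(1-\pi(S))$ and $L=\mathrm{diag}(\pi)-\pi\pi^\top$.

Conditional on the past and on reaching $s$, the update $X$ to $\theta$ satisfies

$$\mathbb EX=-\eta L\tilde\omega,\qquad \mathbb EX(S)=-\eta\sum_{a\in S,\,b\notin S}\pi_a\pi_b(\tilde\omega_a-\tilde\omega_b). \tag{3}$$

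Also $\mathbb EX(S)^2\le K\eta^2q_S$. Lemma A.1 with $\alpha=\sqrt\eta$ gives, on every interval of steps,

$$\Big|\sum\big(X(S)-\mathbb EX(S)\big)\Big|\le K\sqrt\eta\,\Big(1+\eta\sum q_S\Big). \tag{4}$$

The same bound, with $q_S$ replaced by 1, holds for the inner products of $X$ with the two predictable gradients used in Lemma A.4.

We will use the following *barrier argument*. Suppose that several upper constraints initially hold with slack at least $\varepsilon'\ge\varepsilon$. Call a constraint *nearly tight* if its slack is less than $\varepsilon'$ while all constraints hold. Suppose that each constrained quantity rises by at most $K\eta$ in any step. Suppose also that it rises by at most $K\sqrt\eta$ over any interval of steps at which it is nearly tight. Then no constraint is ever violated. To see this, consider the first violation and the last earlier time at which that constraint had slack at least $\varepsilon'$.

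### A.2 No action becomes too rare

**Lemma A.2.** *At all times, for all actions $a$ and $b$,*

$$\pi_a\ge K^{-1}\pi_b\min\{1,\,w(sa)/Z_{sb}\}.$$

*Proof.* Fix $a$ and let $\Gamma=2\log B$. For $b\ne a$, define

$$h_b=\theta_b-\theta_a-\max\{f_b-\log w(sa),\,-\Gamma\}.$$

It suffices to show $h_b=O(\log B)$. Put $\kappa_j=4(A-j+1)$ and $c(k)=3A\Gamma+\kappa_1+\dots+\kappa_k$. We prove that $h(S)\le c(|S|)$ for all nonempty $S\not\ni a$, by the barrier argument with slack 1. Initially $h_b\le2\Gamma$, so the required slack is present. Changes in $f$ only decrease $h$.

Suppose that $S$, of size $k$, is nearly tight. Removing or adding one action shows that

$$h_b>\kappa_k-1\quad(b\in S),\qquad h_{b'}<\kappa_k-3\quad(b'\notin S\cup\{a\}).$$

Some $b\in S$ has $h_b\ge3\Gamma$, so $\pi(S)\ge2A\pi_a$.

Let $\omega^\circ=\theta_a-\log w(sa)\ge\omega_a$. For $b\neq a$ we have $\omega_b\ge\omega^\circ+h_b$, with equality if $f_b\ge\log w(sa)-\Gamma$. Call $b'\notin S$ *ordinary* if it meets this last condition or equals $a$. Then $\tilde\omega_b-\tilde\omega_{b'}\ge1$ for all $b\in S$ and all ordinary $b'$. Every other $b'\notin S$ has $\pi_{b'}=\pi_ae^{h_{b'}-\Gamma}=O(\pi_a/B^2)$.

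By (3), after dropping the nonpositive term $k\pi_a\sum_{b\in S}\pi_b(\tilde\omega_a-\tilde\omega_b)$,

$$\frac{\mathbb E[X(S)-kX_a]}{\eta}\le\sum_{b'\notin S}\pi_{b'}\Big[k\pi_a(\tilde\omega_a-\tilde\omega_{b'})-\sum_{b\in S}\pi_b(\tilde\omega_b-\tilde\omega_{b'})\Big].$$

For ordinary $b'$, the bracket is at most

$$(k\pi_a-\pi(S))\min_{b\in S}(\tilde\omega_b-\tilde\omega_{b'})\le-\pi(S)/2.$$

For the other $b'$ it is $O(B\pi(S))$, and their total probability is $O((1-\pi(S))/B^2)$. The right side is therefore at most $-q_S/4$.

Both $\pi(S)$ and $1-\pi(S)$ are at least $\pi_a$, so $q_{\{a\}}\le2q_S$. By (4), $h(S)$ rises by at most $K\sqrt\eta$ while it is nearly tight. The barrier argument applies. ∎

### A.3 Actions are rarely used out of balance

Let $\varphi(\theta,f)=\sum_a\pi_a(f_a-\log\pi_a)$, and define

$$g_a=f_a-\log\pi_a-\varphi=\sum_b\pi_b(\omega_b-\omega_a).$$

A step is *balanced for $a$* if $|g_a|\le10A^3\varepsilon$.

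**Lemma A.3.** *The sum of $\pi_a$ over all steps that are unbalanced for $a$ is at most $K/(\eta\varepsilon^3)$.*

*Proof.* Split the steps into at most $K/\varepsilon$ epochs, starting a new one whenever some $f_a$ has grown by more than $\varepsilon$ since the current one began. Within an epoch, let $f^\circ$ be the initial value of $f$ and put $z=\theta-f^\circ$. Then $\|\tilde\omega-z\|_\infty\le\varepsilon$.

Call $S$ *separated* if $\min_Sz-\max_{S^c}z\ge4\varepsilon$. By (3) and (4), over an interval on which $S$ is separated,

$$\text{change in }z(S)\le K\sqrt\eta-\varepsilon\eta\sum q_S. \tag{5}$$

Let $\sigma_k$ be the sum of the $k$ largest coordinates of $z$, and let $\varepsilon_1=A^2\varepsilon$. We claim that, within an epoch,

$$\sigma_k(n)\le\sigma_k(n_0)+\varepsilon_1\qquad(n\ge n_0). \tag{6}$$

Put $c(k)=\sigma_k(n_0)+3\varepsilon k(A-k)$. The constraints $z(S)\le c(|S|)$ always hold for $|S|\in\{0,A\}$. The others hold at $n_0$ with slack at least $3\varepsilon$. Suppose that all hold and that $z(S)>c(k)-\varepsilon$ for a set of size $0<k<A$. Removing or adding one action, and using concavity of $\sigma_k$ in $k$, gives

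$$\min_Sz-\max_{S^c}z\ge2z(S)-c(k-1)-c(k+1)\ge4\varepsilon.$$

So (5) and the barrier argument prove (6).

The gap between the $k$th and $(k+1)$st largest coordinates is $2\sigma_k-\sigma_{k-1}-\sigma_{k+1}$. Call it *large* if it is at least $8\varepsilon_1$. Fix $k$. Start a *run* at the first time $n_0$ at which this gap is large, and let $S$ be the top $k$ actions at that time. End the run when $z(S)\le\sigma_k(n_0)-2\varepsilon_1$ or the epoch ends. Start the next run when the gap is next large.

By (6), throughout a run,

$$\min_Sz-\max_{S^c}z\ge8\varepsilon_1-4\varepsilon_1-2\varepsilon_1-K\eta\ge4\varepsilon.$$

Thus $S$ remains the top set, and (5) gives $\sum q_S=O(1/\eta)$ over the run. By (6) again, the next run in the epoch starts with $\sigma_k$ lower by at least $\varepsilon_1$. Since $\sigma_k=O(B)$, there are at most $K/\varepsilon$ runs per epoch.

If $|\omega_a-\omega_b|\ge9A^3\varepsilon$, some large gap separates $a$ from $b$, and the corresponding top set has $q_S\ge\pi_a\pi_b$. Summing over epochs, positions $k$ and runs gives

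$$\sum_{\rm steps}\pi_a\pi_b\,\mathbf 1\{|\omega_a-\omega_b|\ge9A^3\varepsilon\}\le K/(\eta\varepsilon^2).$$

On a step unbalanced for $a$, the actions $b$ counted here have total probability at least $\varepsilon/K$, because $\omega=O(B)$. Summing over $b$ proves the lemma. ∎

### A.4 Values almost never decrease

The error $\xi$ biases the gradient by $O(\varepsilon)$. The next lemma shows that the resulting loss is of higher order.

**Lemma A.4.** *Over any interval of steps, $\varphi$ decreases by at most $K\varepsilon^{4/3}$.*

*Proof.* Let $\gamma=\varepsilon^{2/3}$ and $\tau=\varepsilon^{4/3}$. We first study

$$\psi=\max_{\|u\|_2\le\gamma}\varphi(\theta+u,f).$$

Let $u$ be a measurably chosen maximizer, and use primes for quantities at $\theta+u$. The gradient there is $\nu=-L'(\omega+u)$, with $\nu_a=\pi'_ag'_a$. If $\nu\ne0$, then $u=\gamma\nu/\|\nu\|$. The function $\varphi$ is nondecreasing in $f$, and its second derivatives in $\theta$ are at most $K$. Hence one step changes $\psi$ by at least $\langle\nu,X\rangle-K\eta^2$.

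*Large gradient.* Since $\pi_a\pi_b=(1+O(\gamma))\pi'_a\pi'_b$,

$$\|(L-L')(\omega+u)\|_1\le O(\gamma)\sum_{a,b}\pi'_a\pi'_b(|g'_a|+|g'_b|)\le\|\nu\|/2.$$

Write $\mathbb EX/\eta=\nu-(L-L')(\omega+u)+Lu-L\xi$, and let $t^2=\nu^\top L\nu$. As $\xi^\top L\xi\le\varepsilon^2$, Cauchy–Schwarz gives

$$\frac{\langle\nu,\mathbb EX\rangle}{\eta}\ge\frac{\|\nu\|^2}2+\frac{\gamma t^2}{\|\nu\|}-\varepsilon t\ge\frac{\|\nu\|^2}2-\frac{\tau\|\nu\|}4.$$

This is at least $\tau^2/4$ when $\|\nu\|\ge\tau$. By the inner product form of (4), $\psi$ falls by at most $\tau$ over any interval of such steps.

*Small gradient.* If $\|\nu\|<\tau$, let $S=\{a:|g'_a|\le1\}$. Actions outside $S$ have $\pi'_a\le\tau$, so

$$\sum_{a\in S}e^{f_a}=e^\psi\sum_{a\in S}\pi'_ae^{g'_a}=e^\psi(1+O(\tau)).$$

Thus, for a constant $c$, $\psi$ is within $c\tau$ of one of the numbers $\Lambda_S=\log\sum_{a\in S}e^{f_a}$. There are fewer than $2^A$ of these, and each is nondecreasing in time.

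*Total decrease of $\psi$.* Let $\psi_0$ be the value at the start of the interval, and set $\psi_j=\psi_0-j(2c+3)\tau$. Suppose that $\psi$ first reaches $\psi_j$ or less at time $t_j$, where $j\ge1$. Consider its final descent from $\psi_j+2\tau$ before $t_j$. One step loses at most $K\eta$, so this descent contains a small-gradient time $s_j$ with $\psi_j<\psi<\psi_j+2\tau$. These times satisfy $t_{j-1}\le s_j<t_j$, so they increase with $j$. The same set $S$ cannot serve at two of them, since $\Lambda_S$ would then have decreased. Hence $j<2^A$, and $\psi$ falls by $O(\tau)$ in total.

*Return to $\varphi$.* We have $\langle\nabla\varphi,\mathbb EX\rangle/\eta\ge\|\nabla\varphi\|^2-\varepsilon\|\nabla\varphi\|$. So, as above, $\varphi$ falls by at most $\tau$ over an interval on which $\|\nabla\varphi\|\ge2\varepsilon$. Otherwise, take the last time in the interval with $\|\nabla\varphi\|<2\varepsilon$. At that time,

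$$\varphi\ge\psi-2\varepsilon\gamma-K\gamma^2\ge\psi_0-K\tau,$$

and $\psi_0$ is at least the initial value of $\varphi$. Afterwards $\varphi$ loses at most $K\eta+\tau$. ∎

**Lemma A.5.** *Every time up to $e^{4B}$ is safe.*

*Proof.* Lemmas A.2 and A.4 hold up to and including the stopping time. The first bounds logit differences by $2B+O(\log B)\le3B$. Next, $\varphi-\max_a\xi_a\le F_s\le\varphi$, so Lemma A.4 gives

$$\log Z_s-F_s\le K\varepsilon^{4/3}+\max_a(\log Z_{sa}-F_{sa}).$$

The left side vanishes at closed nodes, including leaves. By induction on height, it is at most $TK\varepsilon^{4/3}\le\varepsilon$ everywhere. So (2) holds at the stopping time. ∎

### A.5 Clocks

For a child $x=sa$ and $0<\lambda\le w(x)$, define two sums over the steps of $s$ up to the current episode:

$$U_x=\sum\frac{\mathbf 1\{a\text{ is taken}\}}{Z_x},\qquad W_s^\lambda=\sum\frac1{\max\{Z_s,\lambda\}}.$$

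**Lemma A.6.** *There is $M=K/(\eta\varepsilon^3)$ such that the following hold at all times.*

*(a) Steps unbalanced for $a$ contribute at most $M/\lambda$ to $W_s^\lambda$, and $a$ is taken on at most $M$ of them.*

*(b) $U_x=e^{O(\varepsilon)}W_s^\lambda+O(M/\lambda)$.*

*Proof.* Both $\varphi$ and $\log Z_s$ lie in $[F_s,F_s+\varepsilon]$. So, on a step balanced for $a$,

$$\pi_a/Z_x=e^{O(\varepsilon)}/Z_s,\qquad\text{and hence}\qquad Z_s\ge e^{-O(\varepsilon)}Z_x. \tag{7}$$

A most probable action has probability at least $1/A$. By Lemma A.3, at most $K/(\eta\varepsilon^3)$ steps are unbalanced for their most probable action $b$. Each contributes at most $1/\lambda$ to $W_s^\lambda$. On all other steps $Z_{sb}\le2Z_s$, so Lemma A.2 gives

$$1/\max\{Z_s,\lambda\}\le K\pi_a/\lambda.$$

Lemma A.3 now proves the first claim in (a). The second follows from Lemmas A.3 and A.1, with $\alpha=1$.

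Since $Z_x\ge\lambda$, (7) implies $\pi_a/Z_x=e^{O(\varepsilon)}/\max\{Z_s,\lambda\}$ on balanced steps. Unbalanced steps contribute $O(M/\lambda)$ to the sums of both sides. Finally, Lemma A.1 with $Y=\mathbf 1\{a\text{ is taken}\}w(x)/Z_x$ and $\alpha=\varepsilon$ replaces $\sum\pi_a/Z_x$ by $U_x$, within the error allowed in (b). ∎

## B Proofs of main results

For a node $u$ and $x\succeq u$, let $d_u(x)=d^-(x)-d^-(u)$. Define

$$\mathrm{Vol}_u(r)=\sum_{x\succeq u}\min\{m_x,\,w(x)(r-d_u(x))_+\}.$$

### B.1 Proof of Lemma 4.3

The derivative of $\mathrm{Vol}_u$ is the total width of the pipes being filled. These nodes meet every path from $u$ to a leaf exactly once. Jensen's inequality gives $w(s)\le\sum_aw(sa)$, and $w(x)\le\mu(x)e^\beta$. Therefore

$$w(u)\,r\le\mathrm{Vol}_u(r)\le e^\beta r, \tag{8}$$

with equality on the left if the return is constant below $u$. In the setting of the lemma, $d(y)-d^-(u)\ge\ell(x)$. So $\mathrm{Vol}(d(y))\ge\mathrm{Vol}_u(\ell(x))\ge m\,w(u)/w(x)$. ∎

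Inequality (8) also gives $N(\mathcal T)\le e^\beta\cdot Tem\,p^{-T}\le e^{3B}$.

### B.2 Two-sided bounds for fixed thresholds

Let $\rho=B^{-6}$. Our parameter choices ensure $T\varepsilon\le\rho$ and $(T+1)M<\rho m$.

Fix an internal node $y$. A *side node* of $y$ is a child of a strict ancestor of $y$ that is not on the path to $y$. Side nodes are internal. For a side node $u$, let $r_u=d(y)-d^-(u)$. Define

$$N_t(y)=\sum_{x\preceq y}m_x+\sum_{u\text{ side node}}\mathrm{Vol}_u(e^tr_u),$$

so that $N_0(y)=\mathrm{Vol}(d(y))$.

**Lemma B.1.** *Fix any thresholds $m_x\ge m$. On the event of Appendix A, there is $t=O(\rho)$ such that the following hold for every internal $y$ after any $n\le e^{4B}$ episodes.*

*(a) If $y$ is open, then $n\ge e^{-t}N_{-t}(y)$. Moreover, for each side node $u$, every internal $y'\succeq u$ with $d(y')-d^-(u)<e^{-t}r_u$ is open.*

*(b) If $y$ has been visited at most $\rho m$ times while open, then $n\le e^tN_t(y)$.*

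*Proof.* Call a node *active* if its parent is open. There are at most $An/m$ active nodes, and $n=\sum_xn_x$. If the root is closed, the lemma is trivial, so assume it is open.

For a closed non-root node, $U_x=n_x/w(x)$. For an open one, $U_x=\lceil m_x\rceil/w(x)+W_x^\lambda$ for any $\lambda\le w(x)$. If $x'$ is a child of such an open node, Lemma A.6(b) with $\lambda=\min\{w(x),w(x')\}$ gives

$$U_x=\ell(x)+e^{O(\varepsilon)}U_{x'}+O\big(M/w(x)+M/w(x')\big).$$

Internal nodes satisfy $M/w(x)\le\rho\,\ell(x)$. Iterating from a non-root node $u$ to any active $x\succeq u$ therefore yields

$$U_u=e^{O(\rho)}\big(d_u(x)+U_x\big)+O(M/w(x)). \tag{9}$$

Let $u$ be an active side node, and let $u'$ be its sibling on the path to $y$. Apply Lemma A.6(b) to both, with $\lambda=\min\{w(u),w(u')\}$. Since $\ell(u')\le r_u$, this gives

$$U_u=e^{O(\varepsilon)}U_{u'}+O(\rho r_u)+O(M/w(u)).$$

For $x\succ u$ we have $M/w(u)\le\rho\,d_u(x)$. Combining with (9), every active $x\succeq u$ satisfies

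$$d_u(x)+U_x=e^{O(\rho)}U_{u'}+O(\rho r_u)+O(M/w(x)). \tag{10}$$

*(a)* Here $U_y\ge\ell(y)$. So (9), applied from $u'$ to $y$, gives $U_{u'}\ge e^{-O(\rho)}r_u$. By (10), every closed active $x\succeq u$ satisfies

$$d_u(x)+\frac{n_x+O(M)}{w(x)}\ge e^{-O(\rho)}r_u.$$

Take $t$ to be a large enough multiple of $\rho$. Then the term for $x$ in $\mathrm{Vol}_u(e^{-t}r_u)$ is at most $n_x+O(M)$.

If this $x$ is internal, then $n_x<m_x$, so $d_u(x)+\ell(x)\ge e^{-t}r_u$. Hence its strict descendants contribute nothing. Also, $x$ cannot be a prefix of any $y'$ as in the statement, which proves the second claim.

Open nodes contribute at most $m_x\le n_x$. Summing gives $N_{-t}(y)\le n+O(M)An/m\le e^tn$.

*(b)* Let $x'$ be the first closed node on the path from $u'$ to $y$, or $y$ itself if there is none. Then $U_{x'}\le(1+2\rho)\ell(x')$, so (9) gives $U_{u'}\le e^{O(\rho)}r_u$. Since $n_x/w(x)\le U_x$ and $n_x\le m_x+1$, (10) implies

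$$n_x\le\min\{m_x,\,w(x)(e^tr_u-d_u(x))_+\}+O(M)$$

for every active $x\succeq u$. Nodes on the path to $y$ have $n_x\le m_x+1$, and the counters strictly below $y$ sum to at most $\rho m$. Thus $n\le N_t(y)+O(\rho n)$, which proves (b). ∎

### B.3 Random thresholds close the gap

Let $y^*$ be the target with least $d$, with ties broken by a fixed order. Side nodes and the radii $r_u$ now refer to $y^*$. For a node $u$, let

$$D_u=\min\{d(y)-d^-(u):y\in\mathcal T,\ y\succeq u\},$$

where the minimum of the empty set is $\infty$.

**Lemma B.2.** *Let $0<t\le1/2$.*

*(a) Except with probability $AT^2t$, every side node has $D_u>e^tr_u$.*

*(b) Except with probability $O(T^2Bt/\delta)$, every side node has $\mathrm{Vol}_u(e^tr_u)\le e^{\delta/4}\,\mathrm{Vol}_u(e^{-t}r_u)$.*

*Proof.* For distinct internal siblings $u'$ and $u$, let $\mathcal E(u',u)$ be the event that the nearest target outside the subtree of $u$ lies in the subtree of $u'$. Suppose that $u$ is a side node and $u'$ is its sibling on the path. Then $\mathcal E(u',u)$ holds, and $r_u=D_{u'}\le D_u$.

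Condition on all the variables except $\zeta_u$. This fixes both $\mathcal E(u',u)$ and $D_{u'}$. The variable $\zeta_u$ multiplies all thresholds and lengths in the subtree of $u$ by $e^{\zeta_u}$, and its density is $T$. So $D_u\in[D_{u'},e^tD_{u'}]$ has conditional probability at most $Tt$.

For (b), let $h(\sigma)=\log\mathrm{Vol}_u(e^\sigma)$, computed with $\zeta_u=0$. This function is nondecreasing, and $|h(\sigma)-\sigma|\le B$ by (8). With $\sigma_0=\log D_{u'}$, the logarithm of the ratio of the two volumes is

$$h(\sigma_0-\zeta_u+t)-h(\sigma_0-\zeta_u-t).$$

Its expectation is at most $2Tt\,[h(\sigma_0+t)-h(\sigma_0-1-t)]=O(TBt)$. By Markov's inequality, it exceeds $\delta/4$ with conditional probability $O(TBt/\delta)$.

For fixed $u$, the events $\mathcal E(u',u)$ are disjoint. Each implies that the parent of $u$ is an ancestor of $y^*$. Hence $\sum_{u',u}\mathbb P(\mathcal E(u',u))\le AT$. Multiplying the conditional bounds by this sum proves both claims. ∎

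### B.4 Proof of Theorem 4.2

Take $t$ from Lemma B.1. Both parts of Lemma B.2 hold except with probability $O(B^4\rho)\le\delta/2$. We work on this event and that of Appendix A. Write $N=N(\mathcal T)$. By Lemma B.2(b), both $N_t(y^*)$ and $N_{-t}(y^*)$ are within a factor $e^{\delta/4}$ of $N$.

*Lower bound.* Suppose that a target $y$ is open after $n$ episodes. We claim that $y^*$ is open. This is clear if $y\succeq y^*$. Otherwise $y\succeq u$ for a side node $u$ of $y^*$. Lemma B.2(a) gives

$$d(y^*)-d^-(u)<e^{-t}\big(d(y)-d^-(u)\big),$$

so the claim follows from Lemma B.1(a) applied to $y$. Applying that lemma to $y^*$ gives $n\ge e^{-t-\delta/4}N\ge(1-\delta)N$.

*Upper bound.* We have $\lfloor(1+\delta)N\rfloor>e^{t+\delta/4}N$. By Lemma B.1(b), by that episode $y^*$ has been visited more than $\rho m$ times while open.

*Returns.* Let $\mathcal T=\mathcal T_v$. Until a target opens, the first closed node on every episode has $V<v$, and the policy follows $\mu$ from there. Hence $J(\pi^n)<v$.

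For the other direction, let $x$ be a child of $y^*$ with $V(x)\ge v$. Consider the more than $(T+1)M$ visits to $y^*$ found above. By Lemma A.6(a), at most $TM$ of them take an action on the path to $y^*$ at a step unbalanced for that action. Visits with $Z_{y^*}<e^{-1/2}w(x)$ are unbalanced for the action leading to $x$, by (7). Lemma A.6(a) with $\lambda=w(x)$ shows that there are at most $M$ of these.

On any remaining visit, applying (7) along the path gives $Z_{\rm root}\ge e^{-1/2-O(T\varepsilon)}w(x)$. From then on, by (2),

$$\beta J(\pi^n)\ge F_{\rm root}\ge\log w(x)-1\ge\beta v-T\log(1/p)-1.\qquad∎$$

## C Proofs of the comparisons

### C.1 Proof of Theorem 5.1

*(b)* The value $V$ does not decrease along a greedy path, so all greedy nodes have $V<v$. Thus $y^*$ is not greedy, since its best child has $V\ge v$. Let $x$ be its first non-greedy prefix, and let $u$ be a greedy sibling of $x$. Lemma 4.3 gives $N(v)\ge mp\,e^{\beta\Delta}$.

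*(a)* Let $\kappa=(e/p)e^{-\beta p\Delta}$, so that $2\kappa AT^2\le\delta$. Let $s$ be a greedy node with $V(s)<v$, and let $x$ be an internal greedy child of $s$. Some sibling of $x$ is worse by $\Delta$, so $V(x)\ge V(s)+p\Delta$. Hence $\ell(x)\le\kappa\ell(s)$. Similarly, $\ell(x)\le\kappa\ell(u)$ for every non-greedy sibling $u$.

From a greedy node $x$ with $V(x)<v$, following greedy children leads to a target. Summing the lengths gives

$$\ell(x)\le D_x\le e^{2\kappa}\ell(x).$$

At a strict ancestor of $y^*$, all children have $V<v$, and the path continues to a child with least $D$. By induction, the path is greedy. Also, every non-greedy side node has $\ell(u)\ge r_u$.

By Lemma B.2(a) with $t=2\kappa$, except with probability $\delta$, every greedy side node has $\ell(u)\ge e^{-2\kappa}D_u>r_u$. On this event the flood passes no side node, so $N(v)\le AT\cdot em$. ∎

### C.2 Proof of Theorem 5.2

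In all remaining examples, the actions are 0 and 1, and the return is paid at the last step. A *ramp step of height $h$* at $s$ sets $V(s1)=V(s)+h$ and $V(s0)=V(s)-h$, with constant return below $s0$.

*(a)* Episodes starting with 0 have return $1/2$, and those starting with 10 have return 0. An episode starting with exactly $j\ge2$ ones has return $0.6+0.4(j-2)/(T-2)$. GORP with $k=2$ and one rollout chooses action 1 at every timestep, so the effective horizon is at most 2.

Every target for $v=0.9$ extends $1^{T/2}$. We have $V(0)=1/2$ and $V(1)\le0.4$. Lemma 4.3 with $(x,u)=(1,0)$ gives $N(0.9)\ge me^{\beta/10}$. With $x=1^{T/2}$ and $u$ the root, it gives $N(0.9)\ge m2^{T/2}e^{-\beta}$. The larger of these is at least $m2^{T/22}$.

*(b)* Set $V=1/2$ at all nodes of depth at most 2. From each of the four nodes of depth 2, take ramp steps of height $1/(100T)$ until depth $T/2$. Below three of the endpoints, the return is constant. From the fourth, take $T/2$ equal ramp steps ending at return 1.

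For $\beta=100T\log2$, the width is a constant $w_0$ along the four shallow ramps. It grows by a factor of at least $2^{98}$ per step along the final ramp. Hence $d(y^*)=O(Tm/w_0)$. The volume has three parts:

- The $O(T)$ nodes on or above the ramps contribute $O(m)$ each.
- The $O(T)$ constant-return subtrees attached to the shallow ramps have root width at most $w_0$. By the equality case of (8), they contribute $O(Tm)$ each.
- A side node $u$ on the final ramp, with sibling $u'$, has $w(u)\le w(u')$ and $r_u\le2\ell(u')$. It contributes $O(m)$.

So $N(1)=O(T^2m)$, and the bias in Theorem 4.2 is at most $0.02$.

Now run GORP with $m'2^k\le2^{T/2}/100$. The expected number of episodes through the fourth endpoint during its first two iterations is at most $0.03$. Unless one occurs, these iterations behave as if the return were constant below all four endpoints. In that symmetric MDP, each ramp is chosen with probability $1/4$. GORP therefore succeeds with probability at most $0.28$, and the effective horizon is at least $T/2-7$. ∎

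### C.3 Proof of Theorem 5.3

Let $\Delta=T^{-3}$ and $V(1)=1/3+\Delta$. From node 1, take ramp steps of height $\Delta$ until depth $T/2$, and then equal ramp steps ending at return 1. The return is 0 below 00 and $2/3-2\Delta$ below 01, so $V(0)=1/3-\Delta$. The unique greedy path is $1^T$, and its gaps are at least $2\Delta$. By Hoeffding's inequality, GORP succeeds with $k=1$ and $O(T^6\log T)$ rollouts.

Let $\vartheta_s=\theta_{s1}-\theta_{s0}$ and $q_s=\pi(0\mid s)\pi(1\mid s)$. We work on the event of Appendix A. By (3) and (4), over any interval, $\vartheta_s$ changes by

$$2\eta\sum_{\text{visits to }s}q_s\big(F_{s1}-F_{s0}-\vartheta_s\pm K\sqrt\eta\big)\pm K\sqrt\eta. \tag{11}$$

Call the nodes $1^j$ with $1\le j<T/2$ *early*. Consider the first $2^{T/4}$ episodes, and stop if $1^{T/2}$ is visited or some early node has $|\vartheta_s|>0.1$. Before stopping, an episode reaches $1^{T/2}$ with probability at most $0.53^{T/2-1}$. So $J\le2/3+o(1)$, and the first reason for stopping has probability $o(1)$. It remains to exclude the second.

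Before stopping, the policy below $1^{T/2}$ is still $\mu$. Let $x$ be a child of the root or of an early node. By (2),

$$F_x-\log\mu(x)\ge\beta(1/3-T^{-2})-\varepsilon.$$

Unless $x=0$, nonnegativity of the divergence also gives $F_x-\log\mu(x)\le\beta(1/3+T^{-2})$. Therefore

$$|F_{s1}-F_{s0}|\le2\beta T^{-2}+\varepsilon\ \ (s\text{ early}),\qquad F_1-F_0\le2\beta T^{-2}+\varepsilon. \tag{12}$$

*Case $\beta\le T^2/100$.* At an early node, the drift in (11) points toward zero whenever $|\vartheta_s|\ge0.05$. So $|\vartheta_s|$ never exceeds $0.1$.

*Case $\beta>T^2/100$.* Count visits in *units* of $1/(\eta\beta)$, and note that one unit is at least $B^2$ visits. By (11) and (12), an early node needs $\Omega(T^2)$ units of visits to reach $|\vartheta_s|>0.1$. We show that node 1 receives only $O(T)$ units.

By (11) and (12), $\vartheta_{\rm root}\le1$ for the first $\Omega(T^2)$ units of episodes. At node 0 we have $F_{01}-F_{00}\ge0.6\beta$. So $\vartheta_0$ stays above $-1$ and reaches 3 within $O(1)$ units of visits. By Lemma A.1, these visits occur within $O(1)$ units of episodes. At that time $F_0\ge0.62\beta$. From then on, (2) gives $F_1-F_0\le-\beta/4$.

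The drift of $\vartheta_{\rm root}$ in (11) is now at most $-\eta\beta q_{\rm root}/4$ per episode whenever $\vartheta_{\rm root}\ge-T-1$. So $\vartheta_{\rm root}$ stays below 2, and $\sum q_{\rm root}$ is $O(T)$ units until it reaches $-T$. After that, it stays below $1-T$.

Before it reaches $-T$, we have $\pi(1\mid{\rm root})\le9q_{\rm root}$. Afterwards, $\pi(1\mid{\rm root})\le e^{1-T}$. These probabilities therefore sum to $O(T)$ units over $2^{T/4}$ episodes. By Lemma A.1, so do the visits to node 1. For large $T$, no early node reaches $|\vartheta_s|>0.1$. ∎
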